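\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand\myparagraph[1]{\smallskip\noindent\textbf{#1.}}

\title{Error Profiles of Differentially Private Sketches for Jaccard Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Profiles of Private Sketches for Jaccard Similarity}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the error of a locally differentially private sketch can
vary with the similarity of the sets being compared. Let $V(s)$ be a nondecreasing
target for the squared error at Jaccard distance $s$. Up to constant factors and an
additive $N^{-2}$, some sketch meets the target if and only if
$\int_0^1 ds/V(s)\le N$, where $N$ is an explicit function of the set size and the
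privacy parameters. In particular, a private sketch can match MinHash with
$\Omega(N)$ hash functions at any one prescribed similarity, but only MinHash with
$\Theta(N/\log N)$ hash functions at all similarities at once. The loss disappears
if one user may reply to the other. The lower bound holds for arbitrary mechanisms
and rests on a conservation law for Fisher information on the hypercube.
\end{abstract}

\section{Introduction}

A similarity sketch is published once and then compared with many others. Some of
these come from near-duplicates, where small differences matter, and others come from
sets with little overlap. MinHash~\cite{Broder} serves all these comparisons well.
With $K$ hash functions, its variance at Jaccard distance $s=1-J$ is at most $s/K$,
so it becomes more precise as the sets get closer, without any tuning.

Aum\"uller, Bourgeat, and Schmurr~\cite{ABS} gave two locally differentially private
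(LDP) versions of MinHash. They consider sets with at least $\tau$ items and protect
changes of up to $\alpha$ items. Their two utility analyses concern different pairs of
sets: the one for \texttt{RRMinHash} covers all pairs, whereas the one for
\texttt{NoisyMinHash}, which decays faster in $\tau$, uses $s\le\alpha/\tau$. This
suggests a question. \emph{Can one private sketch be as precise at every distance as a
sketch designed for that distance? If not, which trade-offs are possible?}

This paper answers both questions for $\varepsilon\le1$ and $\delta\le\tau^{-2}$. Put
\[
N=\frac{\varepsilon^2\,\tau}{\alpha\,\min\{\alpha,\ln(1/\delta)\}},
\]
and call a nondecreasing function $V\colon[0,1]\to[N^{-2},\infty)$ \emph{admissible} if
\begin{equation}\label{eq:test}
\int_0^1\frac{ds}{V(s)}\le N .
\end{equation}
For every admissible $V$ there is an $(\varepsilon,\delta)$-LDP sketch with mean
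squared error $O(V(s))$ at every distance $s$ (Section~\ref{sec:upper},
Theorem~\ref{thm:upper}). Our main result is the converse
(Section~\ref{sec:lower}, Theorem~\ref{thm:lower}). If an LDP sketch of any form and
size has squared error at most $V(s)$ with probability $9/10$, then a constant
multiple of $V+N^{-2}$ is admissible. So the distance scales compete for one budget,
much as code words do in Kraft's inequality. The MinHash-like target $s/N+N^{-2}$ can
be met at any single distance, but it fails \eqref{eq:test} by a factor of about
$\ln N$. The obstacle is that the two sketches are produced separately: a private
protocol with two messages meets this target everywhere (Section~\ref{sec:two},
Theorem~\ref{thm:two}). Earlier results and the origins of our tools are discussed in
Section~\ref{sec:related}.

\section{(Local) Differential Privacy}

All users share a random seed $\omega$, for example a list of hash functions. A user
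with input $x$ publishes $\hat x=\mathcal A(x;\omega)$, computed with additional private
coins that are independent between users. The seed is public. As in~\cite{ABS}, the
probability $\delta$ is also taken over the seed.

\begin{definition}[cf.~\cite{DR}]
Two distributions $P,Q$ are \emph{$(\varepsilon,\delta)$-close} if
$P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all
events $S$. The algorithm $\mathcal A$ is \emph{$(\varepsilon,\delta)$-LDP} if the
distributions of $(\omega,\mathcal A(x;\omega))$ and $(\omega,\mathcal A(x';\omega))$
are $(\varepsilon,\delta)$-close for all neighboring $x,x'$.
\end{definition}

\noindent The \emph{privacy loss} is the log-likelihood ratio of these two
distributions, evaluated at a sample from the first. To prove LDP it suffices to bound
it by $\varepsilon$ with probability $1-\delta$. When independent mechanisms are
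combined, their parameters add up~\cite{DR}.

\section{Basic Setup}

Users hold sets $x\subseteq[m]$ with $|x|\ge\tau$. For two such sets we write
\[
d=|x\sd y|,\qquad s=1-J(x,y)=\frac{d}{|x\cup y|}=\frac{2d}{|x|+|y|+d}.
\]
A \emph{scheme} is an algorithm $\mathcal A$ together with an estimator
$\hat s(\omega,\hat x,\hat y)$ of $s$.

\myparagraph{Neighboring Notion and Parameters}
Sets are neighboring if they differ in at most $\alpha$ items, where $\alpha\ge1$ is
an integer. Let
\[
\ell=\min\{\alpha,\ln(1/\delta)\},\qquad \kappa=\varepsilon^2/(\alpha\ell),\qquad N=\kappa\tau,
\]
with $\ell=\alpha$ if $\delta=0$. Throughout we assume
\[
0<\varepsilon\le1,\qquad 0\le\delta\le\tau^{-2},\qquad \tau\ge2,\qquad m\ge2\tau,\qquad N\ge1 .
\]
Hence $\ell\ge1$, $\kappa\le1$, $N\le\tau$, $\alpha\le\tau$, and
$1/\varepsilon\le\sqrt\tau$. All constants in asymptotic notation are absolute.

\myparagraph{Error Profiles}
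A nondecreasing $V\colon[0,1]\to[0,\infty)$ is a \emph{profile} of a scheme if
$\Pr[(\hat s-s)^2\le V(s)]\ge9/10$ for every pair $x,y$. By Markov's inequality, a mean
squared error of at most $V(s)$ yields the profile $10V$. We prove upper bounds for the
mean squared error and lower bounds for profiles, so our results hold for both measures.

\myparagraph{Basic Building Blocks}
We use the inequalities of Hoeffding and McDiarmid and some standard facts on
entropy~\cite[Chapter~4]{BLM}. Let $\Lambda(b,a)=b\ln(b/a)-b+a\ge0$. For a function
$f\ge0$ of independent random variables $X_1,X_2,\dots$, let
$\Ent(f)=\E[f\ln f]-\E f\ln\E f$. Then
\begin{equation}\label{eq:ent}
\Ent(f)=\inf_{c>0}\E\,\Lambda(f,c),\qquad
\sum_i\Ent\bigl(\E[f\mid X_i]\bigr)\le\Ent(f)\le\sum_i\E\,\Ent^{(i)}(f),
\end{equation}
where $\Ent^{(i)}$ is taken over $X_i$ with the other variables fixed. We also need the
following case of a theorem of Haitner, Mazor, Silbak, and Tsfadia.

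\begin{theorem}[Thm.~1.3 of~\cite{HMST} and the extensions stated after it]\label{thm:hmst}
There are constants $c_0,k_0>0$ with the following property. For $k\ge k_0$, no two-party
protocol whose transcript is $(2,k^{-2})$-differentially private under a change of one
input bit estimates the Hamming distance of every two vectors in $\{0,1\}^k$ to within
$c_0\sqrt k$ with probability $9/10$.
\end{theorem}

\subsection{Jaccard Similarity Estimation via the Symmetric Difference}

In both of our mechanisms, users spend $\varepsilon/2$ on publishing their set size with
$\Lap(2\alpha/\varepsilon)$ noise. Let $\hat n$ be the sum of the two noisy sizes, raised
to $2\tau$ if it is smaller. Given an estimate $\hat d$ of $d$, raised to $0$ if it is
negative, we return
\begin{equation}\label{eq:shat}
\hat s=2\hat d/(\hat n+\hat d).
\end{equation}

\begin{lemma}\label{lem:convert}
If $\hat d$ is independent of $\hat n$, then
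$\E(\hat s-s)^2=O\bigl(\E(\hat d-d)^2/|x\cup y|^2+s/N\bigr)$.
\end{lemma}

\begin{proof}
Let $n=|x|+|y|\ge|x\cup y|$. We have $\E(\hat n-n)^2=O(\alpha^2/\varepsilon^2)$, and
$\alpha^2/\varepsilon^2\le\alpha/\kappa\le\tau^2/N$. Moreover,
\begin{align*}
|\hat s-s|&=\frac{2\,|(\hat d-d)n+d(n-\hat n)|}{(\hat n+\hat d)(n+d)}
\le\frac{2|\hat d-d|+s|\hat n-n|}{\hat n}\\
&\le\frac{2|\hat d-d|}{n}\Bigl(1+\frac{|\hat n-n|}{2\tau}\Bigr)+\frac{s|\hat n-n|}{2\tau}.
\end{align*}
Square, take expectations, and use $s^2\le s$ and $N\ge1$. \qed
\end{proof}

\section{LDP Sketches via Weighted Levels}\label{sec:upper}

Fix an admissible $V$. This section describes \texttt{LevelSketch}, which keeps a noisy
CountSketch~\cite{CCF} for each scale $d\approx2^j/\kappa$. The items are divided among
these levels in proportions dictated by $V$.

\myparagraph{Preprocessing}
For integers $i\ge0$ with $2^i\le N$, let $\bar w_i=2^i/(N^2V(2^i/N))$. The integral of
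$1/V$ over $[2^{i-1}/N,2^i/N]$ is at least $N\bar w_i/2$, so $\sum_i\bar w_i\le2$. For
$0\le j\le\log_2(\kappa m)$, level $j$ has weight and number of buckets
\[
w_j=\frac1{18}\Bigl(2^{-j/2}+\sum_i2^{-|i-j|/2}\,\bar w_i\Bigr),\qquad k_j=\lceil w_j2^j\rceil .
\]
Since $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$, we have $\sum_jw_j\le1$. Also,
\begin{equation}\label{eq:weights}
w_j\ge2^{-j/2}/18,\qquad w_i\ge\bar w_i/18,\qquad w_j\ge2^{-|i-j|/2}w_i,
\end{equation}
and therefore $k_j=\Theta(w_j2^j)$.

A \emph{table} is built as follows. Independently for each item, the seed picks level $j$
with probability $w_j$, a uniform bucket of that level, and a uniform sign. With the
remaining probability the item is ignored. For every bucket $l$, the user publishes the
sum $S_l(x)$ of the signs of their items in $l$ and a private noise variable
$\xi_l\sim\Lap(b)$, where $b=200/\sqrt\kappa$. The sketch $\hat x$ consists of 13
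independent tables and the noisy size.

\begin{lemma}
\texttt{LevelSketch} is $(\varepsilon,\delta)$-LDP.
\end{lemma}

\begin{proof}
It suffices to show that one table is $(\varepsilon/26,\delta/13)$-LDP. Fix neighbors
$x,x'$ and the assignment of items to buckets. Let bucket $l$ contain $\alpha_l$ items of
$x\sd x'$, and let $a_l$ be the difference of the two noiseless sums. The privacy loss is
$\mathcal L=\sum_l(|\xi_l+a_l|-|\xi_l|)/b\le\alpha/b$. If $\ell=\alpha$, this is at most
$\varepsilon/200$.

Otherwise put $L=\ln(26/\delta)\le5\ell$. For fixed noise, $\mathcal L$ depends on at most
$\alpha$ signs, and each changes it by at most $2/b$. By McDiarmid's inequality,
$\mathcal L\le\E[\mathcal L\mid\xi]+\sqrt{2\alpha L}/b$ except with probability
$\delta/26$. Since $a_l$ is symmetric,
\[
\E[\mathcal L\mid\xi]=\sum_l\E\bigl[(|a_l|-|\xi_l|)_+\bigm|\xi_l\bigr]/b .
\]
These summands are independent, and the $l$th lies in $[0,\sqrt{\alpha_l}/b]$. Its mean is
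at most $\E a_l^2/(2b^2)=\alpha_l/(2b^2)$, because $|\xi_l|$ has density at most $1/b$. By
Hoeffding's inequality, the sum is at most $\alpha/(2b^2)+\sqrt{\alpha L/2}/b$ except with
probability $\delta/26$. Outside both exceptional events,
$\mathcal L\le\alpha/(2b^2)+3\sqrt{5\alpha\ell}/b\le\varepsilon/26$. \qed
\end{proof}

\myparagraph{Similarity Estimation}
Let $D=\kappa d$. For each table and each level $j$, compute
\[
\hat D_j=\frac{\kappa}{w_j}\Bigl(\sum_{l\text{ in level }j}(S_l(x)-S_l(y))^2-4b^2k_j\Bigr).
\]
Let $\tilde D_j$ be the median over the 13 tables. Let $\hat\jmath$ be the largest $j$ with
$\tilde D_j\ge2^j$, or $0$ if there is none. Return \eqref{eq:shat} with
$\hat d=\tilde D_{\hat\jmath}/\kappa$.

\begin{lemma}\label{lem:level}
Let $\nu_j=(D+2^j)^2/(w_j2^j)$. Then $\E(\tilde D_j-D)^{12}=O(\nu_j^6)$.
\end{lemma}

\begin{proof}
Write $w=w_j$, $k=k_j$, and $S_l(x)-S_l(y)=a_l+\zeta_l$, where $\zeta_l$ is the difference
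of the noise variables. The sum of squares splits into four parts.
\begin{itemize}
\item The number of items of $x\sd y$ in level $j$ has mean $wd$ and variance at most $wd$.
\item The sign products of distinct colliding items have total mean $0$ and variance at
most $2d^2w^2/k$.
\item The term $2\sum_la_l\zeta_l$ has mean $0$ and variance $16b^2wd$.
\item The term $\sum_l\zeta_l^2$ has mean $4b^2k$ and variance $O(b^4k)$.
\end{itemize}
So $\hat D_j$ has mean $D$ and variance $O(D/w+D^2/k+k/w^2)=O(\nu_j)$. The median is off by
more than $t$ only if seven tables are. By Chebyshev's inequality this has probability
$O(\nu_j^7/t^{14})$. Integrating this tail bound gives the claim. \qed
\end{proof}

\myparagraph{Utility Analysis}
We first show that selecting the level from the data costs only a constant factor.

\begin{lemma}\label{lem:select}
Define $j^*$ by $2^{j^*}\le\max\{D,1\}<2^{j^*+1}$. Then
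$\E(\tilde D_{\hat\jmath}-D)^2=O(2^{j^*}/w_{j^*})$.
\end{lemma}

\begin{proof}
We bound $\sum_je_j$, where $e_j=\E[(\tilde D_j-D)^2\,\mathbf 1\{\hat\jmath=j\}]$. By
\eqref{eq:weights}, $\nu_j\le18(D+2^j)^22^{-j/2}$.

If $|j-j^*|\le1$, then $e_j=O(\nu_j)=O(2^{j^*}/w_{j^*})$ by Lemma~\ref{lem:level} and
\eqref{eq:weights}.

If $j\ge j^*+2$, then $\hat\jmath=j$ implies $\tilde D_j-D\ge2^{j-1}$. Hence
$e_j=O(\nu_j^6\,2^{-10j})=O(2^{-j})$.

If $j\le j^*-2$, then $\hat\jmath=j$ implies $\tilde D_{j^*-1}<2^{j^*-1}\le D/2$. This has
probability $O(\nu_{j^*-1}^6/D^{12})=O(D^{-3})$. H\"older's inequality gives
$e_j=O(\nu_jD^{-5/2})=O(2^{-j/2})$.

The last two cases contribute $O(1)$ in total, and $2^{j^*}/w_{j^*}\ge1$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every admissible $V$, \texttt{LevelSketch} is $(\varepsilon,\delta)$-LDP and satisfies
$\E(\hat s-s)^2=O(V(s))$ for all sets $x,y$ with at least $\tau$ items.
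\end{theorem}

\begin{proof}
Let $\lambda=|x\cup y|/\tau\ge1$, so that $D=\lambda Ns$. Define $i$ by
$2^i\le\max\{Ns,1\}<2^{i+1}$. Then $1\le2^{j^*-i}\le2\lambda$, and \eqref{eq:weights} gives
$2^{j^*}/w_{j^*}\le(2\lambda)^{3/2}2^i/w_i$. By Lemmas~\ref{lem:convert}
and~\ref{lem:select},
\[
\E(\hat s-s)^2=O\Bigl(\frac{2^{j^*}}{w_{j^*}\lambda^2N^2}+\frac sN\Bigr)
=O\Bigl(\frac{2^i}{w_iN^2}+\frac sN\Bigr).
\]
If $Ns\ge1$, then $2^i/(w_iN^2)\le18V(2^i/N)\le18V(s)$. Otherwise $i=0$ and
$2^i/(w_iN^2)\le18/N^2\le18V(s)$. Finally, monotonicity and \eqref{eq:test} give
$s/V(s)\le N$, that is, $s/N\le V(s)$. \qed
\end{proof}

\section{Lower Bounds via a Conservation Law}\label{sec:lower}

This section shows that no scheme avoids \eqref{eq:test}. We move two random sets apart
continuously. A potential function then decreases at least as fast as the Fisher
information that the two sketches carry about the distance, and privacy bounds the
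initial potential.

Fix an $(\varepsilon,\delta)$-LDP scheme. Identify $x\in\{0,1\}^\tau$ with the set
$\{2i-x_i: i\in[\tau]\}$. Points at Hamming distance $h$ have Jaccard distance
$s=2h/(\tau+h)$, so
\begin{equation}\label{eq:cube}
s\le2h/\tau\qquad\text{and}\qquad h/\tau=s/(2-s).
\end{equation}
Let $z^i$ be $z$ with bit $i$ flipped, and let $\nabla_if(z)=f(z^i)-f(z)$. Let $T_pf(z)$ and
$\Ent_{p,z}(f)$ be the mean and the entropy of $f$ at a point obtained from $z$ by flipping
each bit independently with probability $p$. The symbols $\E_x$ and $\E_z$ denote uniform
averages over the cube.

\subsection{Fisher Information of Two Sketches}\label{sec:fisher}

Fix the seed for now. Let $f_v(x)$ be the density of the output $v$ on input $x$ with
respect to a measure $dv$ that dominates all $2^\tau$ output distributions. We discard
outputs with $f_v\equiv0$.

For $t>0$ put $p=(1-e^{-2t})/2$. Draw $Z$ uniformly, and obtain $X$ and $Y$ from $Z$ by
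independently flipping each bit with probability $p$. Given $Z=z$, the sketches of $X$ and
$Y$ are independent, and each has density $u_v(z)=T_pf_v(z)>0$. Their joint density is
$\pi_t(v,v')=\E_z[u_v(z)u_{v'}(z)]$. Define the Fisher information and the potential by
\[
\mathcal I(t)=\iint\frac{(\partial_t\pi_t)^2}{\pi_t}\,dv\,dv',\qquad
\Phi(t)=\sum_i\E_z\int\frac{(\nabla_iu_v(z))^2}{u_v(z)}\,dv .
\]
The next lemma does not use privacy.

\begin{lemma}\label{lem:conservation}
For all $t>0$ we have $\mathcal I(t)\le-\Phi'(t)$. In particular,
$\int_{t_0}^\infty\mathcal I(t)\,dt\le\Phi(t_0)$ for all $t_0>0$.
\end{lemma}

\begin{proof}
Locally uniformly in $t$, each $u_v(z)$ is within a bounded factor of $\sum_xf_v(x)$. We may
therefore differentiate under the integrals. From $\partial_tu_v=\sum_j\nabla_ju_v$ and
summation by parts we get
$\partial_t\pi_t=-\E_z\sum_i\nabla_iu_v\,\nabla_iu_{v'}$. The Cauchy--Schwarz inequality
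gives
\[
\frac{(\partial_t\pi_t)^2}{\pi_t}\le
\E_z\frac{\bigl(\sum_i\nabla_iu_v\,\nabla_iu_{v'}\bigr)^2}{u_vu_{v'}} .
\]
After expanding the square, the integrals over $v$ and $v'$ separate:
\begin{equation}\label{eq:frob}
\mathcal I(t)\le\E_z\sum_{i,j}F_{ij}(z)^2,\qquad\text{where }
F_{ij}(z)=\int\frac{\nabla_iu_v(z)\,\nabla_ju_v(z)}{u_v(z)}\,dv .
\end{equation}
Drop the index $v$ and put $r_i(z)=u(z^i)/u(z)$. Since $\int u(z)\,dv=1$ for every $z$, and
$u(z^j)r_i(z^j)=u((z^j)^i)$, we have
\[
F_{ij}(z)=\int u(z^j)r_i(z)\,dv-1=\int u(z^j)\bigl(r_i(z)-r_i(z^j)\bigr)\,dv .
\]
A second use of Cauchy--Schwarz yields
\begin{equation}\label{eq:entry}
F_{ij}(z)^2\le\int u(z^j)\bigl(r_i(z)-r_i(z^j)\bigr)^2\,dv .
\end{equation}
On the other hand, $\Phi=\sum_i\E_z\int u(z^i)^2/u(z)\,dv-\tau$, and
\begin{align*}
\partial_t\frac{u(z^i)^2}{u(z)}&=2r_i(z)\,\partial_tu(z^i)-r_i(z)^2\,\partial_tu(z)\\
&=\sum_j\Bigl(u(z^j)\bigl(2r_i(z)r_i(z^j)-r_i(z)^2\bigr)-u(z)r_i(z)^2\Bigr).
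\end{align*}
Under $\E_z$, the term $u(z)r_i(z)^2$ may be replaced by $u(z^j)r_i(z^j)^2$. Thus
\[
-\Phi'(t)=\sum_{i,j}\E_z\int u(z^j)\bigl(r_i(z)-r_i(z^j)\bigr)^2\,dv .
\]
Comparing with \eqref{eq:frob} and \eqref{eq:entry} proves the first claim. The second
follows from $\Phi\ge0$. \qed
\end{proof}

From now on $\mathcal I$ and $\Phi$ denote the averages over the seed. The integrated
inequality remains valid. The averaged $\mathcal I$ is the Fisher information of the triple
(seed, first sketch, second sketch). The averaged $\Phi$ is given by the same formula as
before if $v$ includes the seed, and we adopt this convention.

\subsection{The Potential of a Private Mechanism}

We will show that $\Phi(t)=O(N+1/p)$. Cube points $x,y$ at Hamming distance at most $\alpha$
are both neighbors of the set $x\cup y$. Their output distributions are therefore
$(2\varepsilon,4\delta)$-close. Any two $(2\varepsilon,4\delta)$-close densities $a,b$ satisfy
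\begin{equation}\label{eq:tail}
\Pr_{v\sim a}\bigl[\,|\ln(b_v/a_v)|>4\varepsilon\,\bigr]
\le\frac{4\delta}{1-e^{-2\varepsilon}}+\frac{4\delta}{e^{4\varepsilon}-e^{2\varepsilon}}
\le\frac{7\delta}{\varepsilon}\le\frac7\tau .
\end{equation}
To see this, apply closeness to the events $\{a>e^{4\varepsilon}b\}$ and
$\{b>e^{4\varepsilon}a\}$. We need two further lemmas.

\begin{lemma}\label{lem:local}
For $0<p\le1/2$, every nonzero $k\ge0$ on the cube, and every $z$,
\[
p\sum_i\Lambda\bigl(T_pk(z^i),T_pk(z)\bigr)\le\Ent_{p,z}(k).
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $a_0$ and $a_1$ be the conditional means of $k$ given that bit $i$ is kept or
flipped, and let $a=T_pk(z)=(1-p)a_0+pa_1$. The $i$th term of the lower bound in
\eqref{eq:ent} is $(1-p)\Lambda(a_0,a)+p\Lambda(a_1,a)\ge p\Lambda(a_1,a)$. The value
$T_pk(z^i)=pa_0+(1-p)a_1$ lies between $a$ and $a_1$. Hence
$\Lambda(T_pk(z^i),a)\le\Lambda(a_1,a)$. \qed
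\end{proof}

The second lemma uses the protection of groups of $\alpha$ items. It replaces each $f_v$ by a
comparable function whose logarithm has a small gradient.

\begin{lemma}\label{lem:smooth}
There are functions $g_v$ with $e^{-4}f_v\le g_v\le e^4f_v$, and sets $G_v$ of edges of the
cube, with the following properties.
\begin{enumerate}
\item[(a)] For each $i$, $\Pr[\{x,x^i\}\notin G_v]=O(1/\tau)$, where $x$ is uniform and $v$ is
the output on input $x$.
\item[(b)] On every edge of $G_v$, the two values of $g_v$ are positive and within a factor
$e^{12}$ of each other.
\item[(c)] For all $v$ and $x$,
$\sum_{i:\{x,x^i\}\in G_v}\bigl(\ln g_v(x^i)-\ln g_v(x)\bigr)_+^2=O(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=\ell/4$, $\gamma=e^{-q}/2$, $p_1=\alpha/(e^4\tau)$, and $\varphi=\ln f_v$. Let $y$ arise
from $x$ by flipping each bit with probability $p_1$. Call $x$ \emph{stable} for $v$ if
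$f_v(x)>0$ and $\Pr_y[|\varphi(y)-\varphi(x)|>4\varepsilon]\le\gamma$. Let $G_v$ consist of the
edges with two stable endpoints along which $\varphi$ changes by at most $4\varepsilon$.

More than $\alpha$ bits are flipped with probability at most
$(e\tau p_1/\alpha)^\alpha=e^{-3\alpha}\le\gamma/2$. For all other $y$ we may use
\eqref{eq:tail}. By Markov's inequality, $x$ is unstable for its own output with probability
at most
\[
\frac{7\delta/\varepsilon}{\gamma/2}=\frac{28e^q\delta}{\varepsilon}
\le\frac{28\delta^{3/4}}{\varepsilon}\le\frac{28}\tau .
\]
If $\{x,x^i\}\notin G_v$, then $x$ is unstable, or $\varphi$ changes by more than
$4\varepsilon$, or $x^i$ is unstable and $f_v(x)\le e^4f_v(x^i)$. These events have total
probability at most $(28+7+28e^4)/\tau$, which proves (a).

To define $g_v$, let $\rho(w)$ be $\ln(w/\gamma)/q$ truncated to $[0,1]$. So $\rho(w)=0$ for
$w\le\gamma$ and $\rho(w)=1$ for $w\ge1/2$. Put
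\[
W_c(x)=\Pr_y[\varphi(y)>c],\qquad
\psi(x)=\int_{\mathbb R}\bigl(\rho(W_c(x))-\mathbf 1\{c<0\}\bigr)\,dc
\]
for stable $x$. For such $x$, $\rho(W_c(x))$ equals $1$ if $c<\varphi(x)-4\varepsilon$ and $0$ if
$c>\varphi(x)+4\varepsilon$. Hence $|\psi(x)-\varphi(x)|\le4\varepsilon$. Set $g_v=e^\psi$ at
stable points and $g_v=f_v$ elsewhere. This gives the comparison with $f_v$, and also (b).

For (c), fix a stable $x$ and $c\in\mathbb R$, and consider the function
$k=\mathbf 1\{\varphi>c\}+(\gamma-W_c(x))_+$. It satisfies $k\le2$,
$T_{p_1}k(x)=\max\{W_c(x),\gamma\}$, and $T_{p_1}k(x^i)\ge W_c(x^i)$. Therefore
\[
\bigl(\rho(W_c(x^i))-\rho(W_c(x))\bigr)_+\le\frac1q\,\ln_+\frac{T_{p_1}k(x^i)}{T_{p_1}k(x)} .
\]
We have $\ln_+^2(b/a)\le2\Lambda(b,a)/a$ and $\Ent_{p_1,x}(k)\le T_{p_1}k(x)\ln(2/\gamma)$. So
Lemma~\ref{lem:local} gives
\[
\sum_i\bigl(\rho(W_c(x^i))-\rho(W_c(x))\bigr)_+^2\le\frac{2(q+\ln4)}{q^2p_1}.
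\]
If $\{x,x^i\}\in G_v$, the integrands of $\psi(x^i)$ and $\psi(x)$ agree unless
$|c-\varphi(x)|\le8\varepsilon$. By Cauchy--Schwarz on this interval, the sum in (c) is at most
$(16\varepsilon)^2\cdot2(q+\ln4)/(q^2p_1)$. Since $q\ge1/4$, this is
$O(\varepsilon^2\tau/(\alpha\ell))=O(N)$. \qed
\end{proof}

\begin{lemma}\label{lem:budget}
For all $t>0$ and $p=(1-e^{-2t})/2$, we have $\Phi(t)=O(N+1/p)$.
\end{lemma}

\begin{proof}
Write $H(g)=\E_z\int\Ent_{p,z}(g_v)\,dv$, and define $H(f)$ likewise. We bound $H(g)$, then
$H(f)$, and then $\Phi$.

Let $e_p(a,b)$ be $\Ent$ of a variable that equals $a$ with probability $1-p$ and $b$
otherwise. The upper bound in \eqref{eq:ent} gives
\[
H(g)\le\sum_i\E_x\int e_p\bigl(g_v(x),g_v(x^i)\bigr)\,dv .
\]
Choosing $c=\max\{a,b\}$ in \eqref{eq:ent} shows $e_p(a,b)\le a+b$. By
Lemma~\ref{lem:smooth}(a), the edges outside $G_v$ thus contribute $O(1)$ in total. Choosing
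$c=a$ shows $e_p(a,b)\le p\Lambda(b,a)$. On edges of $G_v$ this is
$O(p\min\{a,b\}\ln^2(b/a))$ by (b). Charge each such edge to its endpoint with the smaller
value. By (c), these edges contribute $O(pN)\,\E_x\int g_v(x)\,dv=O(pN)$. So $H(g)=O(1+pN)$.

Next, $f_v\le e^4g_v$ implies, pointwise and for every $c>0$,
\[
\Lambda(f_v,c)\le e^4g_v\bigl(\ln_+(g_v/c)+4\bigr)+c\le e^4\bigl(\Lambda(g_v,c)+5g_v\bigr)+c .
\]
Taking $c=T_pg_v(z)$ in \eqref{eq:ent} yields $H(f)\le e^4H(g)+O(1)=O(1+pN)$. By
Lemma~\ref{lem:local},
\begin{equation}\label{eq:kl}
\sum_i\E_z\int\Lambda\bigl(u_v(z^i),u_v(z)\bigr)\,dv\le H(f)/p=O(N+1/p).
\end{equation}

Finally fix $z$ and $i$, and let $a=u_v(z)$ and $b=u_v(z^i)$. Where $b\le e^4a$, we have
$(b-a)^2/a=O(\Lambda(b,a))$, and \eqref{eq:kl} applies. Where $b>e^4a$, we use
$(b-a)^2/a\le b^2/a\le b/p$, which holds because $b/a\le(1-p)/p$. The densities $a$ and $b$ are
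mixtures, with the same weights, of the output densities at $x$ and at $x^i$. So they are
$(2\varepsilon,4\delta)$-close, and by \eqref{eq:tail} the region $b>e^4a$ has $b$-mass at most
$7/\tau$. Summed over $i$, it contributes at most $7/p$ to $\Phi(t)$. \qed
\end{proof}

\subsection{The Integral Test}

\begin{theorem}\label{thm:lower}
Every profile $V$ of an $(\varepsilon,\delta)$-LDP scheme satisfies
\[
\int_0^1\frac{ds}{V(s)+N^{-2}}=O(N).
\]
This holds even if accuracy is required only for sets with exactly $\tau$ items.
\end{theorem}

\begin{proof}
Let $\beta_0=\max\{k_0,10\}/N$, and let $\mathcal B$ be the set of numbers
$\beta=2^j\beta_0\le1/8$ with $j=0,1,\dots$. The range $s\le8\beta_0$ contributes at most
$8\beta_0N^2=O(N)$ to the integral. The rest of $[0,1]$ is covered by the intervals
$[8\beta,16\beta]$ with $\beta\in\mathcal B$. By monotonicity it suffices to prove
\begin{equation}\label{eq:goal}
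\sum_{\beta\in\mathcal B}\frac{\beta}{V(8\beta)}=O(N).
\end{equation}

Fix $\beta\in\mathcal B$, and note that $\beta\tau\ge\max\{k_0,10\}$. Truncate $\hat s$ to $[0,1]$
and let $\hat\theta=\hat s/(2-\hat s)$, a $2$-Lipschitz function of $\hat s$. By \eqref{eq:cube},
all pairs at Hamming distance $h\le4\beta\tau$ satisfy
\begin{equation}\label{eq:acc}
\Pr\bigl[\,|\hat\theta-h/\tau|\le2\sqrt{V(8\beta)}\,\bigr]\ge9/10 .
\end{equation}
Restrict the inputs to a subcube of dimension $k=\lfloor4\beta\tau\rfloor$. We have
$k_0\le k\le\tau/2$, and so $4\delta\le k^{-2}$. Theorem~\ref{thm:hmst} applies to the protocol
that sends the seed and both sketches. It gives $2\tau\sqrt{V(8\beta)}>c_0\sqrt k$, so
$V(8\beta)=\Omega(\beta/\tau)$. Consequently,
\begin{equation}\label{eq:r}
r_\beta:=2\sqrt{V(8\beta)}+\sqrt{40\beta/\tau}=O\bigl(\sqrt{V(8\beta)}\bigr).
\end{equation}

Now draw $X,Y$ as in Section~\ref{sec:fisher}. Their Hamming distance $h$ is binomial with
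parameters $\tau$ and $\theta(t)=(1-e^{-4t})/2$. Let $I_\beta$ be the interval of times with
$\theta(t)\in[\beta,2\beta]$. On it $\theta'=2(1-2\theta)\ge1$, so its length is at most $\beta$.
For $t\in I_\beta$, Chebyshev's inequality shows that
$|h/\tau-\theta|\le\sqrt{40\beta/\tau}\le2\beta$ with probability at least $19/20$. Together with
\eqref{eq:acc}, this gives $|\hat\theta-\theta|\le r_\beta$ with probability at least $0.85$.

Suppose that $t_1,t_2\in I_\beta$ and $\theta(t_2)-\theta(t_1)=3r_\beta$. Then the distributions of
the seed and the two sketches at these times are at total variation distance at least $0.7$.
By Cauchy--Schwarz, the time derivative of their density has $L_1$-norm at most
$\sqrt{\mathcal I(t)}$. Hence $\int_{t_1}^{t_2}\sqrt{\mathcal I(t)}\,dt\ge1$. If
$3r_\beta\le\beta$, then $I_\beta$ contains at least $\beta/(6r_\beta)$ such intervals with
disjoint interiors, and so
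\[
\frac{\beta}{6r_\beta}\le\int_{I_\beta}\sqrt{\mathcal I(t)}\,dt
\le\Bigl(\beta\int_{I_\beta}\mathcal I(t)\,dt\Bigr)^{1/2}.
\]
If $3r_\beta>\beta$, then $\beta/r_\beta^2<9/\beta$. In both cases,
\[
\frac\beta{r_\beta^2}\le36\int_{I_\beta}\mathcal I(t)\,dt+\frac9\beta .
\]
The intervals $I_\beta$ have disjoint interiors and lie in $[t_0,\infty)$, where
$\theta(t_0)=\beta_0$. At time $t_0$ we have $p\ge\beta_0/2\ge1/N$. Summing over $\beta$ and
applying Lemmas~\ref{lem:conservation} and~\ref{lem:budget} gives
\[
\sum_{\beta\in\mathcal B}\frac\beta{r_\beta^2}\le36\,\Phi(t_0)+\frac{18}{\beta_0}=O(N).
\]
With \eqref{eq:r}, this proves \eqref{eq:goal}. \qed
\end{proof}

\section{Two Messages via Randomized Response}\label{sec:two}

Inequality \eqref{eq:frob} uses that the two sketches are independent given $Z$ and the seed.
This section shows that Theorem~\ref{thm:lower} fails once the second user may read the first
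user's message. In \texttt{CountedRR}, the first user applies randomized response~\cite{Warner}
and also reports approximately how many of the answers are false.

\myparagraph{Preprocessing}
Let $\eta=\sqrt\kappa/10$. The first user obtains $\tilde x$ from $x$ by flipping each of the
$m$ membership bits with probability $1/(1+e^\eta)$. This user publishes $\tilde x$, the number
$R_x=|x\sd\tilde x|+\Lap(1/\eta)$, and the noisy size of $x$. The second user replies with
$R_y=|y\sd\tilde x|+\Lap(1/\eta)$ and the noisy size of $y$.

\begin{lemma}\label{lem:twopriv}
Replacing either $x$ or $y$ by a neighbor yields an $(\varepsilon,\delta)$-close distribution of
the transcript.
\end{lemma}

\begin{proof}
Let $x'$ be a neighbor of $x$, and let $\Gamma=|x'\sd\tilde x|-|x\sd\tilde x|$. Each of
$\tilde x$ and $R_x$ adds at most $\eta|\Gamma|$ to the privacy loss, and $R_y$ adds nothing.
Always $|\Gamma|\le\alpha$, so $2\eta|\Gamma|\le\varepsilon/2$ if $\ell=\alpha$. Otherwise we use
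that $\Gamma$ is a sum of at most $\alpha$ independent signs, each with mean of absolute value
$\tanh(\eta/2)\le\eta/2$. By Hoeffding's inequality and $\ln(2/\delta)\le2\ell$, we have
$2\eta|\Gamma|\le\eta^2\alpha+4\eta\sqrt{\alpha\ell}\le\varepsilon/2$ with probability at least
$1-\delta$.

For a neighbor $y'$ of $y$, the reply $R_y$ adds at most $\eta|\Gamma'|$, where
$\Gamma'=|y'\sd\tilde x|-|y\sd\tilde x|$ obeys the same bounds. In both cases the noisy size adds
at most $\varepsilon/2$. \qed
\end{proof}

\myparagraph{Similarity Estimation}
Return \eqref{eq:shat} with $\hat d=(R_y-R_x)/\tanh(\eta/2)$.

\myparagraph{Utility Analysis}

\begin{theorem}\label{thm:two}
\texttt{CountedRR} is $(\varepsilon,\delta)$-differentially private for both users, and
$\E(\hat s-s)^2=O(s/N+N^{-2})$ for all sets $x,y$ with at least $\tau$ items.
\end{theorem}

\begin{proof}
Privacy is Lemma~\ref{lem:twopriv}. Items outside $x\sd y$ cancel in
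$|y\sd\tilde x|-|x\sd\tilde x|$. What remains is a sum of $d$ independent signs with mean
$\tanh(\eta/2)$. So $\hat d$ is unbiased, and its variance is at most
$(d+4/\eta^2)/\tanh^2(\eta/2)=O(d/\kappa+1/\kappa^2)$. Apply Lemma~\ref{lem:convert} with
$d=s|x\cup y|$ and $\kappa|x\cup y|\ge N$. \qed
\end{proof}

\myparagraph{Comparing Sketches, Protocols, and MinHash}
Let $V_K(s)=s/K+1/K^2$. This is the variance bound of MinHash with $K$ hash functions, relaxed
by the squared error that one extra mismatch would cause.

\begin{corollary}
Let $N$ exceed a sufficiently large absolute constant.
\begin{enumerate}
\item[(a)] For each $s_0\in[0,1]$, some LDP scheme has a profile $V$ with $V(s_0)=O(V_N(s_0))$.
\item[(b)] The supremum of all $K$ for which $V_K$ is a profile of an LDP scheme is
$\Theta(N/\log N)$.
\item[(c)] A private protocol with two messages has profile $V_K$ for some $K=\Omega(N)$.
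\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:upper} to the function that equals $2V_N(s_0)$ on $[0,s_0]$ and
$4$ on $(s_0,1]$. For (b), note that $\int_0^1ds/V_K(s)=K\ln(1+K)$ and that
$CV_K\le V_{K/C}$ for $C\ge1$. So Theorem~\ref{thm:upper} achieves $K=\Omega(N/\log N)$.
Conversely, if $V_K$ is a profile and $K\le N$, then $V_K+N^{-2}\le2V_K$, and
Theorem~\ref{thm:lower} gives $K\ln(1+K)=O(N)$. For large $N$ this excludes $K=N$, and hence all
larger $K$. Part (c) is Theorem~\ref{thm:two}. \qed
\end{proof}

The test also settles uneven targets. For example, $s\ln^2(e^2/s)/N+N^{-2}$ is admissible, so a
sketch can have error $O(N^{-1/2})$ on all pairs and stay within a logarithmic factor of MinHash
on close pairs. With $\ln$ in place of $\ln^2$, the integral is $\Theta(N\log\log N)$. No LDP
scheme meets that target up to a constant factor.

\section{Related Work}\label{sec:related}

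The model, including the parameters $\alpha$ and $\tau$, is that of Aum\"uller, Bourgeat, and
Schmurr~\cite{ABS}. Li and Li~\cite{LL} later developed private versions of one permutation
hashing. Both papers analyze particular mechanisms. We are not aware of an earlier lower bound
for private sketches that links the errors at different distances.

Kenthapadi et al.~\cite{KKMM} and Stausholm~\cite{Stausholm} add noise to a $k$-dimensional random
projection. For noise variance $\sigma^2$, they estimate $d$ with variance
$O(d^2/k+\sigma^2d+\sigma^4k)$, which is $O(\sigma^2d)$ only for $d$ of order $\sigma^2k$. The
variance computation in Lemma~\ref{lem:level} is theirs with subsampling added. Pagh and
Stausholm~\cite{PS} give a private sketch for $d$ with one subsampled level per scale and a
relative error that is fixed in advance. \texttt{LevelSketch} combines these two ideas. What it
adds is the choice of weights and an analysis that loses only constant factors for every target.
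Theorem~\ref{thm:lower} shows that no mechanism improves on this division of the items among
scales by more than constant factors and the additive $N^{-2}$.

McGregor et al.~\cite{MMPRTV} proved that two-party private protocols for the Hamming distance of
$k$-bit strings have error $\tilde\Omega(\sqrt k)$, and Haitner et al.~\cite{HMST} sharpened this
to Theorem~\ref{thm:hmst}. We use their theorem only to absorb the binomial fluctuation
in~\eqref{eq:r}. These bounds treat one scale at a time and allow interaction. By
Theorem~\ref{thm:two}, no argument that allows interaction can prove Theorem~\ref{thm:lower}.

Hadar et al.~\cite{HLPS} bound the information about the correlation of two binary strings under
communication constraints. Barnes, Chen, and \"Ozg\"ur~\cite{BCO} bound Fisher information under
local privacy. These bounds hold at each parameter value separately, whereas
Lemma~\ref{lem:conservation} bounds an integral over the parameter. The idea of differentiating
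Fisher information along a heat flow is classical; see, for example, Villani's
proof~\cite{Villani} of Costa's concavity of entropy power. Lemma~\ref{lem:local} is a discrete
form of the reverse local logarithmic Sobolev inequality~\cite{BGL}.

Finally, our characterization covers nondecreasing profiles with $\varepsilon\le1$ and
$\delta\le\tau^{-2}$, and does not resolve errors below $1/N$. The construction assumes fully
random hash functions. We have not optimized its constants or evaluated it experimentally.

\end{document}
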